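# Covert Synchronization for Distributed Online Learning: Centralized Regret against Adaptive Adversaries with Near-Optimal Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction with expert advice by $M$ agents that communicate through a server. In each of $T$ rounds, one agent selects one of $N$ experts and is the only one to observe the losses. The losses and the active agent are chosen by an *adaptive* adversary, which sees all past selections but not the messages. We propose a protocol, Covert-Hedge, whose expected regret is at most $5\sqrt{T\ln N}$ and which sends $O(M\sqrt{T\ln N}\log^4T)$ messages on every run. The protocol synchronizes at random times and applies corrections too small for the adversary to detect. We also prove that regret $O(\sqrt T)$ requires $\Omega(\min\{M\sqrt T,T\})$ messages once $M$ exceeds a constant. For fixed $N$, this determines the communication cost of centralized regret up to logarithmic factors. Finally, we show that a single learner can attain optimal-order regret against adaptive adversaries while changing its mixed strategy only $\widetilde O(\sqrt{T\ln N})$ times.

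**Index Terms:** Distributed learning, online learning, adaptive adversaries, communication complexity

## I. Introduction

In prediction with expert advice, a learner repeatedly selects an expert and then observes the losses of all experts. Its goal is to do almost as well as the best expert in hindsight. This paper combines two features of deployed learning systems.

First, decisions are spread over many machines. If $M$ agents share every observation, they achieve regret $O(\sqrt{T\ln N})$ with $\Theta(T)$ messages. If they share nothing, the regret is of order $\sqrt{MT\ln N}$, because the adversary can present the same random loss to every agent in turn.

Second, the environment reacts. An opponent in a repeated game sees the decisions of the system, although it does not see the internal traffic. The usual way to save communication is to keep the same expert for a long time, and such an opponent exploits this immediately.

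Kanade, Liu and Radunović [1] introduced the distributed problem and asked for its regret–communication trade-off. They left open both the adaptive case and the possibility of communication of the form $T^{1-\delta}f(M)$. We determine the communication needed for centralized regret against the standard adaptive adversary of online learning [2], which observes the learner's decisions.

### A. Our Contributions

1. We propose Covert-Hedge. Theorem 2 shows that it has expected regret at most $5\sqrt{T\ln N}$ and sends $O(M\sqrt{T\ln N}\log^4T)$ messages. The main step is Lemma 4, which shows that a rarely applied correction stays almost unbiased even though the adversary reacts to it.
2. Theorem 3 shows that regret $R$ requires $\Omega(kT^{3/2}/R^2)$ messages, where $k=\min\{M,\lfloor\sqrt T\rfloor\}$ and $\sqrt T\le R\le c\sqrt{kT}$. Hence centralized regret costs $\widetilde\Theta(\min\{M\sqrt T,T\})$ messages.
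3. Theorem 4 shows that a single learner needs only $\widetilde O(\sqrt{T\ln N})$ changes of its mixed strategy.

### B. Related Work

**Distributed experts:** The closest work is [1]. Against an oblivious adversary, it obtains regret $O(\log N\sqrt{M^{5(1+\epsilon)/6}T})$ with $O(T/M^\epsilon)$ messages, for $\epsilon\in(0,1/5)$ and $T\ge2M^{2.3}$. We use its idea that negative regret on randomly synchronized intervals can pay for stale decisions elsewhere. The adaptive adversary of [1] may also record the communication pattern. For that stronger adversary, [1] states that regret $o(\sqrt{MT})$ needs $(1-o(1))T/M$ messages. Our upper bound does not apply to it, and shows that linear dependence on $T$ disappears when the traffic is private. The works [7], [8] study a different model, in which each round's loss is split among servers. In [9], agents share feedback with their neighbors without a message budget.

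**Limited switching:** The shrinking dartboard algorithm [3] resamples its expert $O(\sqrt{T\ln N})$ times in expectation. Synchronizing at those times gives $O(M\sqrt{T\ln N})$ messages against an oblivious adversary. Against an adaptive adversary, $o(T)$ switches of expert force linear regret [4]. If the adversary sees the mixed strategy, $K$ changes of that strategy force regret $\Omega(T/\sqrt K)$ [5].

**Concealment and information bounds:** A bias well below $b^{-1/2}$ cannot be reliably detected in $b$ samples. This is the square-root law of covert communication [10]. Hiding internal randomness from an adaptive adversary is used in streaming [11] and in distributed counting [12]. Our lower bound uses the product structure of transcripts, in the manner of [13].

## II. Prediction with Expert Advice

Let $p$ be a distribution on the experts. For $v,w\in\mathbb R^N$, write
$$\bar v=v-(p^\top v)\mathbf 1,\qquad \langle v,w\rangle_p=\sum_jp(j)\bar v(j)\bar w(j),\qquad \|v\|_p^2=\langle v,v\rangle_p .$$

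Hedge has expected regret at most $\sqrt{(T/2)\ln N}$ against adaptive adversaries [2]. We also need its standard second-order bound.

**Lemma 1.** *Let $S_1,\dots,S_K\in[0,n]^N$, let $\eta n\le1$, and let $p_r(j)\propto\exp(-\eta\sum_{r'<r}S_{r'}(j))$. Then*
$$\sum_r\big(p_r^\top S_r-\eta\|S_r\|_{p_r}^2\big)\le\min_j\sum_rS_r(j)+\frac{\ln N}{\eta}.$$

*Proof.* Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$\ln\sum_jp_r(j)e^{-\eta S_r(j)}\le-\eta p_r^\top S_r+\eta^2\|S_r\|_{p_r}^2 .$$
The left sides sum to $\ln\big(\frac1N\sum_je^{-\eta\sum_rS_r(j)}\big)$, which is at least $-\ln N-\eta\min_j\sum_rS_r(j)$. ∎

## III. Problem Formulation and Notation

**Notation:** We write $[N]=\{1,\dots,N\}$ and assume $N,T\ge2$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log T$.

**Problem Formulation:** There are $M$ agents and a server. As in [1], all parties know $T$ and the current round. In round $t$, the adversary chooses an agent $i_t$ and a loss vector $\ell_t\in[0,1]^N$. Agent $i_t$ learns that it is active, selects $a_t\in[N]$, and then observes $\ell_t$. The other parties observe none of this.

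Agents and the server may exchange messages at any time, without delay. A broadcast counts as $M$ messages. The regret is
$$\mathcal R_T=\sum_{t=1}^T\ell_t(a_t)-\min_j\sum_{t=1}^T\ell_t(j).$$

**Assumption 1 (Adaptive adversary).** The adversary knows the protocol. It chooses $(i_t,\ell_t)$ as a function of $a_1,\dots,a_{t-1}$ and its own random bits.

Our protocol uses private randomness and messages of $O(N)$ numbers. Our lower bound allows shared randomness and messages of any length.

## IV. Distributed Experts with Covert Synchronization

### A. Proposed Algorithm

Let $R_0=\sqrt{T\ln N}$ and $\eta_0=\sqrt{(\ln N)/T}$. Running Hedge at the server takes $3T$ messages, which suffices when $T<1600\ln N$. We therefore assume $T\ge1600\ln N$.

Let $n=2^L$ be the largest power of two with $\eta_0n\le1/20$. Then $L\ge1$, $\eta_0n>1/40$ and $n\le\sqrt T$. Divide time into *blocks* of $n$ rounds, and pad the last block with zero losses. There are at most $2T$ rounds after padding.

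Consecutive blocks form *phases*, indexed by $s=1,2,4,\dots$. Phase $s$ runs Hedge afresh on block totals, with rate $\eta=\eta_0/s$. This gives a baseline distribution $p$ for each block.

A *pair* $(I,I')$ of level $l\in\{0,\dots,L-1\}$ consists of the left and right halves of a dyadic subinterval of the block of length $2^{l+1}$. For an interval $I$, define
$$S_I^i=\sum_{t\in I:\,i_t=i}\ell_t,\qquad S_I=\sum_iS_I^i .$$
For a pair of level $l$, set
$$c_l=\eta\Big(2-\frac lL\Big),\quad\theta_l=128L^2\eta\,2^{l/2},\quad\lambda_I=\theta_l\big(2^{l/2}+\|S_I\|_p\big),\quad\pi_I=1-e^{-\lambda_I}.$$
The formula for $c_l$ is also used for $l=L$. At the end of $I$, the protocol draws a bit $\chi_I$ with mean $\pi_I$. If $\chi_I=1$, all agents receive $S_I$.

**Construction of the Mixed Strategy:** The active agent samples from
$$q_t(j)=p(j)\Bigg(1-\sum_{(I,I'):\,t\in I'}2c_{l+1}\Big[\frac{\chi_I}{\pi_I}\bar S_I(j)+\bar S_I^{i_t}(j)\Big]\Bigg),\tag{1}$$
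where $l$ is the level of the pair. The first correction compensates for the staleness of $p$. The second uses only local data, and its gain will pay for the cost of drawing $\chi_I$.

**Construction of the Selection Bit:** No party knows $\pi_I$ in advance. The bit is generated as follows, with fresh randomness.

1. The server places the agents by a uniform random permutation at the leaves of a complete binary tree with $M'\in[M,2M)$ leaves. Unused leaves hold the zero vector. Let $S^v$ be the sum of the $S_I^i$ below node $v$.
2. Agent $i$ creates $\mathrm{Poisson}(\theta_l\|S_I^i\|_p)$ tokens. It reports their number if it is positive.
3. The server processes the nodes from the bottom up. If the children $v',v''$ of $v$ hold any tokens, it requests $S_I^i$ from each agent below $v$ that it has not yet asked. Each token then moves to $v$ independently with probability $\|S^v\|_p/(\|S^{v'}\|_p+\|S^{v''}\|_p)$.
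4. The server adds $\mathrm{Poisson}(\theta_l2^{l/2})$ tokens at the root. It sets $\chi_I=1$ if the root holds a token, and in that case collects the missing sums and broadcasts $S_I$.

> **Algorithm 1: Covert-Hedge**
>
> Initialize $s=1$ and $\Gamma=3072ML^3$. For each block:
>
> 1. If $5sR_0\ge T$, tell the agents to play uniformly from now on, and stop communicating.
> 2. Set $\eta=\eta_0/s$. Compute the Hedge distribution $p$ from the earlier blocks of this phase. Broadcast $(p,\eta)$.
> 3. In each round, the active agent samples from (1). Whenever the left half $I$ of a pair ends, generate $\chi_I$.
> 4. Every agent sends its block total to the server.
> 5. If this phase has used at least $10\Gamma R_0$ messages, double $s$ and begin a new phase.

### B. Theoretical Analysis of Concealment

Fix a pair $(I,I')$ of level $l$. Let $\mathcal G$ contain the adversary's random bits and the whole history up to the end of $I$, before $\chi_I$ is generated.

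**Lemma 2.** *For all values of the selection bits, $q_t$ is a distribution and $q_t\ge p/2$.*

*Proof.* The corrections have mean zero under $p$, so $q_t$ sums to one. We have $1/\pi_I\le1+1/\lambda_I$ and $\lambda_I\ge128L^2\eta2^l$. At each level, at most one pair contributes to (1). Its contribution has absolute value at most
$$4\eta2^l(2+1/\lambda_I)\le8\eta2^l+\frac1{32L^2}.$$
The total over all levels is at most $8\eta n+1/32<1/2$. ∎

**Lemma 3.** *Let $A_I^2=\|S_I\|_p^2+\sum_i\|S_I^i\|_p^2$. Given $\mathcal G$, the bit $\chi_I$ has mean $\pi_I$. Steps 1–4 of its construction use at most $4M$ messages, and at most $24M\theta_l(2^{l/2}+A_I)$ in expectation.*

*Proof.* Fix the permutation. By superposition and thinning of independent Poisson variables, $\mathrm{Poisson}(\theta_l\|S^v\|_p)$ tokens reach each node $v$. The root therefore ends with $\mathrm{Poisson}(\lambda_I)$ tokens. Each agent is involved in at most one report, one request, one reply and one broadcast message.

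The expected number of reports is at most $\theta_l\sum_i\|S_I^i\|_p\le M\theta_lA_I$. Step 4 costs at most $3M\lambda_I$ in expectation.

Consider a non-root node $v$ with $fM'$ leaves. Two given agents both lie below $v$ with some probability $f_2\in[0,f]$. Thus
$$\mathbb E\|S^v\|_p^2=(f-f_2)\sum_i\|S_I^i\|_p^2+f_2\|S_I\|_p^2\le fA_I^2 .$$
So $v$ holds a token with probability at most $\theta_l\sqrt fA_I$, and it then causes at most $4fM'$ messages. There are $1/f$ such nodes. Summing over $f=1/2,1/4,\dots$ gives at most $4M'\theta_lA_I/(\sqrt2-1)\le20M\theta_lA_I$. Adding the three costs proves the bound. ∎

The losses on $I'$ can depend on $\chi_I$ through the observed selections. The next lemma bounds the resulting bias.

**Lemma 4.** *Let $X=\langle S_I,S_{I'}\rangle_p$. Then*
$$\Big|\mathbb E\Big[\Big(\frac{\chi_I}{\pi_I}-1\Big)X\,\Big|\,\mathcal G\Big]\Big|\le\frac1{8L}\,\mathbb E\big[\|S_I\|_p^2+\|S_{I'}\|_p^2\,\big|\,\mathcal G\big].$$

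*Proof.* Condition on $\mathcal G$ throughout. Since
$$\sqrt{\mathbb EX^2}\le\|S_I\|_p\sqrt{\mathbb E\|S_{I'}\|_p^2}\le\tfrac12\mathbb E\big[\|S_I\|_p^2+\|S_{I'}\|_p^2\big],$$
it suffices to bound the left side by $\sqrt{\mathbb EX^2}/(4L)$.

If $\lambda_I\ge3L$, the variance of $\chi_I/\pi_I$ is $1/(e^{\lambda_I}-1)\le1/(16L^2)$. The Cauchy–Schwarz inequality gives the claim.

Now suppose $\lambda_I<3L$. Then $1/\pi_I\le4L/\lambda_I$, so the correction $u=2c_{l+1}\bar S_I/\pi_I$ satisfies
$$\|u\|_p\le\frac1{8L\,2^{l/2}}.$$
Consider the trajectory on $I'$: the active agents, losses, selections, and selection bits of lower levels. Let $P_1$ and $P_0$ be its laws given $\chi_I=1$ and $\chi_I=0$.

The higher-level bits that affect $I'$ are determined by $\mathcal G$. The adversary follows the same rule under both laws, by Assumption 1. So do the lower-level bits, by Lemma 3. Hence the likelihood ratio is $\Lambda=\prod_{t\in I'}q_t^1(a_t)/q_t^0(a_t)$, where $q_t^1(j)-q_t^0(j)=-p(j)u(j)$.

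By Lemma 2, each factor has conditional second moment at most $1+2\|u\|_p^2$ under $P_0$. Therefore
$$\mathbb E_0(\Lambda-1)^2\le e^{1/(32L^2)}-1\le\frac1{16L^2}.$$
The quantity to be bounded equals $(1-\pi_I)|\mathbb E_0[(\Lambda-1)X]|$. The claim follows from Cauchy–Schwarz and $(1-\pi_I)\mathbb E_0X^2\le\mathbb EX^2$. ∎

### C. Regret Analysis

For a block and $0\le l\le L$, define
$$V_l=\sum_I\|S_I\|_p^2,\qquad Q_l=\sum_I\sum_i\|S_I^i\|_p^2,\qquad D=\frac\eta{2L}\sum_{l<L}(V_l+Q_l),$$
where $I$ ranges over the dyadic intervals of length $2^l$ in the block. The quantity $D$ increases communication, but it also decreases regret.

**Theorem 1.** *Consider a phase $s$ with $5sR_0<T$. Let $\mathcal R^{(s)}$ be its regret against its own best expert, $C^{(s)}$ its number of messages, and $D^{(s)}$ the sum of $D$ over its blocks. Given the history at its start,*
$$\mathbb E\mathcal R^{(s)}\le3sR_0-\mathbb ED^{(s)},\qquad\mathbb EC^{(s)}\le\Gamma\big(2R_0+\mathbb ED^{(s)}/s\big).$$

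*Proof.* Condition on the start of a block, and let $S$ be its total loss vector. Since $\ell_t$ is fixed before $a_t$ is drawn, (1) shows that the expected loss of the block is
$$\mathbb E\Big[p^\top S-\sum_{(I,I')}2c_{l+1}\Big(\frac{\chi_I}{\pi_I}\langle S_I,S_{I'}\rangle_p+\sum_i\langle S_I^i,S_{I'}^i\rangle_p\Big)\Big].$$
By Lemma 4 and $2c_{l+1}\le4\eta$, replacing every $\chi_I/\pi_I$ by $1$ changes this by at most $\frac\eta{2L}\sum_{l<L}\mathbb EV_l$.

The sum of $2\langle S_I,S_{I'}\rangle_p$ over the pairs of level $l$ equals $V_{l+1}-V_l$. Summation by parts gives
$$\sum_{l<L}c_{l+1}(V_{l+1}-V_l)=\eta V_L-2\eta V_0+\frac\eta L\sum_{l<L}V_l .$$
The same identities hold for the local terms, with $Q$ in place of $V$. Also $V_L=\|S\|_p^2$, $Q_L\ge0$ and $V_0=Q_0\le n/4$. The expected loss of the block is therefore at most
$$\mathbb E\big[p^\top S-\eta\|S\|_p^2-D\big]+\eta n .$$
Whether a block belongs to the phase is known at the start of that block. We may thus sum over blocks and apply Lemma 1, which gives
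$$\mathbb E\mathcal R^{(s)}\le\frac{\ln N}\eta+2\eta T-\mathbb ED^{(s)}\le3sR_0-\mathbb ED^{(s)}.$$

For communication, apply Lemma 3 with $2^{l/2}A_I\le(s2^l+A_I^2/s)/2$. The expected cost of a pair is at most
$$3072ML^2\,\mathbb E\Big[\frac32\eta_02^l+\frac{\eta A_I^2}{2s}\Big].$$
Over the pairs of a block, $\sum2^l=Ln/2$ and $\sum A_I^2\le2LD/\eta$. Lines 2 and 4 of Algorithm 1 add $2M\le80M\eta_0n$ messages. The block therefore costs at most $\Gamma(\eta_0n+\mathbb ED/s)$ in expectation. Summing over at most $2T/n$ blocks completes the proof. ∎

**Theorem 2.** *Against every adaptive adversary, Covert-Hedge satisfies $\mathbb E\mathcal R_T\le5\sqrt{T\ln N}$. It sends $O(M\sqrt{T\ln N}\log^4T)$ messages on every run.*

*Proof.* The total regret is at most the sum of the phase regrets. We show by backward induction that, given any history at the start of phase $s$, the expected sum from that phase onward is at most $5sR_0$. This is immediate when $5sR_0\ge T$.

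Otherwise, let $\alpha$ be the conditional probability that the phase reaches its budget. Then $\mathbb EC^{(s)}\ge10\alpha\Gamma R_0$. Theorem 1 gives $\mathbb ED^{(s)}\ge(10\alpha-2)sR_0$, and hence
$$\mathbb E\mathcal R^{(s)}\le(5-10\alpha)sR_0 .$$
Later phases contribute at most $\alpha\cdot10sR_0$ by the induction hypothesis. This proves the regret bound.

**Communication:** A block has $n-1$ pairs, so it uses at most $4Mn$ messages. A phase therefore uses at most $10\Gamma R_0+4Mn$ messages. There are at most $\log_2T$ communicating phases, and $L\le\log_2T$. The final notice costs $M$ messages. ∎

## V. Communication Lower Bound

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $k=\min\{M,\lfloor\sqrt T\rfloor\}$ and $\sqrt T\le R\le c\sqrt{kT}$. Suppose that a protocol has $\mathbb E\mathcal R_T\le R$ against every adaptive adversary. Then, against some adaptive adversary, the agents send at least $c\,kT^{3/2}/R^2$ messages in expectation. Messages sent by the server need not be counted.*

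It suffices to treat two experts, since the others can be copies of the second. Encode the selection as $a_t\in\{\pm1\}$, and give expert $\pm1$ the loss $(1\mp x_t)/2$ for some $x_t\in[-1,1]$. With $X_t=\sum_{r\le t}x_r$,
$$2\mathcal R_T=|X_T|-\sum_ta_tx_t .$$

The adversary will add a secret drift that no agent can exploit from its own observations. It also uses feedback to cap the agents' total gain from the drift. This feedback cancels the drift only if the agents collectively learn the secret, which takes many messages.

The notation below is local to this section. Set
$$\sigma=\frac{2^{20}R}{\sqrt T},\quad\rho=\sigma\sqrt T,\quad n=\Big\lceil\frac{2^{18}\sqrt T}k\Big\rceil,\quad b=kn,\quad\beta=\frac\sigma{\sqrt b},\quad h=32\beta\sqrt n=\frac{32\sigma}{\sqrt k}.$$
Then $2^{18}\sqrt T\le b\le2^{19}\sqrt T\le\rho/2$. For small enough $c$, we also have $h\le1/21$ and $b\le T$.

**Construction of the Windows:** There are $W=\lfloor T/b\rfloor$ windows of $b$ rounds. In any leftover rounds, $x_t=0$. A window is *live* if the running sum $X$ at its start satisfies $|X|<\rho$. Once a window is not live, all remaining $x_t$ are zero.

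In a live window, put $\mu=X/\rho$. Let $\mathcal H$ be the adversary's history at the start of the window, including its past random draws. The adversary draws a uniform secret $Z\in\{\pm1\}$. Agents $1,\dots,k$ are then active in turn, each for a *turn* of $n$ rounds.

Turn $i$ produces a sign $B_i$, defined below. Let $Y_i=B_1+\dots+B_i$ and $Y_0=0$, and let $\varphi(y)$ be $y/\sqrt k$ clipped to $[-1,1]$. At the start of turn $i$, the adversary draws $Z_i\in\{\pm1\}$ with mean
$$z_i=\big(Z-\varphi(Y_{i-1})\big)/2 .$$

**Construction of a Turn:** Number its rounds $r=1,\dots,n$, and start with $F_0=U_0=U'_0=0$. Let $f_r=\beta$ if $|F_{r-1}|\le h$, $|U_{r-1}|\le h$ and $|U'_{r-1}|\le h^2$. Otherwise let $f_r=0$.

In round $r$, the adversary draws $\xi_r\in\{\pm1\}$ with mean $Z_if_r/(1+Z_iF_{r-1})$. It sets
$$x_r=\frac{\xi_r}2-\frac{d_r}4,\qquad d_r=\mathbb E\big[a_r\mid\mathcal H,(a_{r'},\xi_{r'})_{r'<r}\big]-\mu .$$
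Apart from $\mathcal H$, this conditioning includes only the current turn. The law of $a_r$ is determined by the protocol and by the adversary's rules for earlier rounds. So $d_r$ is well defined by induction, with value zero on histories of probability zero. Since $|d_r|\le2$, we have $|x_r|\le1$.

After seeing $a_r$, the adversary updates
$$F_r=F_{r-1}+f_r\xi_r,\qquad U_r=U_{r-1}+\frac{(a_r-\mu)f_r}{1-F_{r-1}^2},\qquad U'_r=U'_{r-1}+\frac{(a_r-\mu)f_rF_{r-1}}{1-F_{r-1}^2}.$$
Because $\beta\le h/32$, we always have $|F_r|,|U_r|\le2h$ and $|U'_r|\le2h^2$. At the end of the turn, the adversary draws $B_i\in\{\pm1\}$ with mean $G_i/(8h)$, where
$$G_i=U_n-Z_iU'_n=\sum_r\frac{(a_r-\mu)f_r}{1+Z_iF_{r-1}} .$$

**Lemma 5.** *Fix all random bits of the protocol and the history before turn $i$. Let $\nu_\zeta$ be the law of $(\xi_1,\dots,\xi_n,B_i)$ given $Z_i=\zeta$. Let $\mathbb E_u$ denote expectation with uniform signs $\xi$.*

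*(a) The signs $\xi$ have density $1+\zeta F_n$ with respect to the uniform law. In particular, $\mathbb E[\xi_r\mid Z_i=\zeta]=\zeta\,\mathbb E_uf_r$.*

*(b) The mean of $G_i$, and hence the law of $B_i$, does not depend on $\zeta$.*

*(c) Any two mixtures $\nu,\nu'$ of $\nu_{+1}$ and $\nu_{-1}$ satisfy $|\nu-\nu'|\le7h\min\{\nu,\nu'\}$ pointwise.*

*Proof.* Under this conditioning, $a_r$ and $f_r$ are functions of $\xi_1,\dots,\xi_{r-1}$ that do not involve $\zeta$. The conditional probability of the observed $\xi_r$ is $\frac12(1+\zeta F_r)/(1+\zeta F_{r-1})$. The product telescopes, so the first $r$ signs have density $1+\zeta F_r$. This proves (a).

The density of the first $r-1$ signs cancels the denominator of the $r$th term of $G_i$. Thus the mean of $G_i$ is $\sum_r\mathbb E_u[(a_r-\mu)f_r]$, which proves (b).

Finally,
$$\nu_\zeta(\xi,B)=2^{-n-1}(1+\zeta F_n)\Big(1+B\,\frac{U_n-\zeta U'_n}{8h}\Big).$$
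Its ratio to $2^{-n-1}(1+BU_n/(8h))$ lies in $[1-3h,1+3h]$, and the same holds for any mixture. Since $6h/(1-3h)\le7h$, (c) follows. ∎

In the next two lemmas, we fix a live window and condition on $\mathcal H$. Let $C_w$ be the number of messages that agents send in the window. Let $\Delta$ be the total variation distance between the laws of $(B_1,\dots,B_k)$ given $Z=1$ and given $Z=-1$.

**Lemma 6.** $\Delta^2\le98h^2\,\mathbb EC_w$.

*Proof.* Fix the protocol's random bits, which are independent of $Z$. Let $\Pi$ record $B_1,\dots,B_k$ and all messages of the window, with their times and endpoints. Let $P_\pm$ be its law given $Z=\pm1$. Let $P^{(i)}$ be its law when turn $i$ uses the secret $-1$ and all other turns use $+1$. The functions $d_r$ are kept fixed in all these experiments.

An agent's losses depend only on $\mathcal H$, its own signs $\xi$ and its own selections. Hence, once its incoming messages are prescribed by $\Pi$, its behavior depends only on its own signs. For a secret $z$, the value $z_i$ is determined by $\Pi$.

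Let $p_{i,z}(\Pi)$ be the probability that turn $i$, run with these prescribed inputs, produces the sign $B_i$ and makes agent $i$ send exactly its messages in $\Pi$. A run produces $\Pi$ if and only if every party is consistent with $\Pi$. So each possible transcript has probability $\prod_ip_{i,z}(\Pi)$. Under $P^{(i)}$, only the $i$th factor differs from that under $P_+$. All these laws have the same support by Lemma 5(c). It follows that
$$\mathrm{KL}(P_+\|P_-)=\sum_i\mathbb E_+\ln\frac{p_{i,+}(\Pi)}{p_{i,-}(\Pi)}=\sum_i\mathrm{KL}(P_+\|P^{(i)}).\tag2$$

To bound the $i$th term, also fix the independent random numbers that the adversary uses in the other turns. The outcome $(\xi,B_i)$ then has laws $\nu$ and $\nu'$ in the two experiments, as in Lemma 5(c), and it determines $\Pi$.

Call an outcome *silent* if agent $i$ sends nothing in the window. Silent outcomes with the same $B_i$ give the same $\Pi$. Merge them into one cell for each value of $B_i$, and leave every other outcome as its own cell. By data processing, the bound of KL by the chi-square divergence, and Lemma 5(c), the conditional divergence is at most
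$$\sum_{\text{cells }E}\frac{(\nu(E)-\nu'(E))^2}{\nu'(E)}\le7h\sum_{\text{cells }E}|\nu(E)-\nu'(E)| .$$
The non-silent outcomes contribute at most $7h\,\nu(\text{non-silent})$ to the last sum. By Lemma 5(b), $B_i$ has the same law under $\nu$ and $\nu'$. So the merged cells contribute no more than the non-silent outcomes do.

After averaging, the $i$th term of (2) is at most $98h^2\,\mathbb P_+(\text{agent }i\text{ sends a message})$. Now sum over $i$ and average over the protocol's bits. Pinsker's inequality and $\mathbb E_+C_w\le2\mathbb EC_w$ give the claim. ∎

**Lemma 7.** *Let $S=\sum_tx_t$ and $\Xi=S^2/(2\rho)-\sum_t(a_t-\mu)x_t$, with both sums over the window. With $\gamma=\sigma^2b/(512\rho)$,*
$$\mathbb E\,\Xi\ge\gamma\,\mathbf 1\{\Delta\le1/5\}-64\sigma .$$

*Proof.* Let $J_i=\mathbb E\sum_rd_r^2$ for turn $i$, and let $J=\sum_iJ_i$. By the definition of $d_r$, we have $\mathbb E\sum_t(a_t-\mu)d_t=J$.

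*The agents' gain.* Given the past, $\xi_r$ is independent of $a_r$. Together with Lemma 5(b), this gives for turn $i$
$$\mathbb E\sum_r(a_r-\mu)\xi_r=\mathbb E[Z_iG_i]=8h\,\mathbb E[z_iB_i].$$
Let $\psi(y)=\int_0^y\varphi$. Then $\psi(y)\ge|y|-\sqrt k/2$, and
$$\psi(Y_i)\le\psi(Y_{i-1})+\varphi(Y_{i-1})B_i+\frac1{2\sqrt k}.$$
Thus $\sum_iz_iB_i\le\frac12\big(ZY_k-\psi(Y_k)+\sqrt k/2\big)\le\sqrt k/2$ on every run. Since $2h\sqrt k=64\sigma$, we obtain
$$\mathbb E\,\Xi\ge\frac{\mathbb ES^2}{2\rho}+\frac J4-64\sigma .\tag3$$
This proves the lemma if $\Delta>1/5$. It also does so if $J>\sigma^2/16$, because $\gamma\le\sigma^2/64$. Assume from now on that $\Delta\le1/5$ and $J\le\sigma^2/16\le k$.

*The drift is rarely switched off.* Fix turn $i$, and note that $\beta^2n/h^2=1/1024$. With uniform signs, $F$ is a martingale. Doob's maximal inequality and the density bound $1+Z_iF_n\le2$ give $\mathbb P(\max_r|F_r|>h)\le2/1024$.

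Under the actual law, write $a_r-\mu=(a_r-\mu-d_r)+d_r$. This splits $U$ into two parts. The first is a martingale in the filtration of the turn's selections and signs, with variance at most $4\beta^2n$. The second is bounded by $2\beta(n\sum_rd_r^2)^{1/2}$. Doob's and Markov's inequalities at level $h/2$ give
$$\mathbb P\big(\max_r|U_r|>h\big)\le16(1+J_i)/1024 .$$
The same bound holds for $\mathbb P(\max_r|U'_r|>h^2)$, since the weights of $U'$ carry an extra factor of at most $h$.

So some $f_r$ vanishes with probability at most $34(1+J_i)/1024$. As $1+Z_iF_n\ge1/2$, the corresponding probability with uniform signs, averaged over the history, is at most $(1+J_i)/14$.

*The drift moves the sum.* We have $\mathbb E[Zz_i]\ge(1-\Delta)/2$ and $|z_i|\le1$. By Lemma 5(a),
$$\mathbb E\Big[Z\sum_t\xi_t\Big]\ge\beta n\sum_i\Big(\frac{1-\Delta}2-\frac{1+J_i}{14}\Big)\ge\beta b\Big(\frac25-\frac17\Big)\ge\frac{\sigma\sqrt b}4 .$$
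Also $\mathbb E|\sum_td_t|\le\sqrt{bJ}\le\sigma\sqrt b/4$. Hence $\mathbb E[ZS]\ge\sigma\sqrt b/16$, and so $\mathbb ES^2\ge\sigma^2b/256$. Substituting in (3) completes the proof. ∎

*Proof of Theorem 3.* In a live window, $X^2/(2\rho)$ changes by $\mu S+S^2/(2\rho)$. Therefore
$$2\mathcal R_T=\Big(|X_T|-\frac{X_T^2}{2\rho}\Big)+\sum_{\text{live windows}}\Xi .$$
Since $|X_T|\le\rho+b\le3\rho/2$, the first term is nonnegative. It is at least $3\rho/8$ if some window is not live. Let $\alpha$ be the probability of that event, and let $\bar W$ be the expected number of live windows with $\Delta>1/5$.

We have $\rho/1024\le\gamma W\le\rho/512$ and $64\sigma W\le\rho/4096$. Lemma 7 gives
$$2\,\mathbb E\mathcal R_T\ge\frac{3\rho\alpha}8+\gamma\big((1-\alpha)W-\bar W\big)-64\sigma W\ge\gamma(W-\bar W)-\frac\rho{4096}.$$
If $\bar W\le W/4$, then $\mathbb E\mathcal R_T\ge\rho/4096=256R$, a contradiction. So $\bar W>W/4$.

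By Lemma 6, a window with $\Delta>1/5$ has $\mathbb E[C_w\mid\mathcal H]>1/(2450h^2)$. The expected number of messages is thus at least $W/(9800h^2)$. The theorem follows from $W\ge2^{-20}\sqrt T$ and $h^2=2^{50}R^2/(kT)$. ∎

**Remark.** Fix $N$ and a constant $K\ge5$, and let $M$ and $T$ exceed a constant depending on them. Theorems 2 and 3, together with the $3T$-message protocol, show that expected regret $K\sqrt{T\ln N}$ costs $\widetilde\Theta(\min\{M\sqrt T,T\})$ messages. In particular, once $M\ge\sqrt T$, sharing every observation is optimal up to a constant factor. Some lower limit on $M$ is needed, since a few agents can attain this regret without communicating.

## VI. Rarely Changing Mixed Strategies

We now consider a single learner that sees every loss but pays for each round in which $q_t\ne q_{t-1}$. The adversary still sees only the sampled experts.

**Theorem 4.** *There is a learner with $\mathbb E\mathcal R_T\le5\sqrt{T\ln N}$ against every adaptive adversary that changes its mixed strategy $O(\sqrt{T\ln N}\log^4T)$ times on every run.*

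*Proof.* If $T<1600\ln N$, use Hedge. Otherwise run Algorithm 1 with $M=1$ and three changes. Delete the local term $\bar S_I^{i_t}$ from (1). Draw each $\chi_I$ directly. In place of messages, charge two units for each block and two for each pair with $\chi_I=1$.

The strategy changes only at block boundaries and at the endpoints of the right halves of selected pairs. So the total charge bounds the number of changes.

Lemmas 2 and 4 are unaffected. A pair costs at most two units, and at most $2\lambda_I$ in expectation, so the bounds of Lemma 3 hold with $A_I=\|S_I\|_p$. The proof of Theorem 1 then applies with all terms $Q_l$ deleted. The proof of Theorem 2 is unchanged. ∎

**Remark.** The order $\sqrt T$ is necessary. Even an oblivious adversary forces regret $\Omega(T/K)$ on a learner that changes its point in an interval at most $K\ge1$ times; see [6]. If the adversary sees the mixed strategy itself, regret $O(\sqrt T)$ needs $\Omega(T)$ changes [5].

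## VII. Conclusion

We studied distributed prediction with expert advice against an adversary that reacts to the agents' decisions. For a fixed number of experts, centralized regret costs $\widetilde\Theta(\min\{M\sqrt T,T\})$ messages. The same method gives a single learner that changes its mixed strategy $\widetilde O(\sqrt T)$ times. Our upper and lower bounds differ by a factor $O(\log^4T)$. We have not determined the optimal dependence on $N$, or whether Theorem 3 is tight for regret polynomially larger than $\sqrt T$.
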